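\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}

\title{Rank-based estimation of max-linear models at rate $n^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical $k$-means clustering of rank-transformed extremes gives consistent estimators for max-linear models. We determine how accurately these models can be estimated when the margins are unknown. A model with $k$ factors and $d$ variables has up to $d(k-1)$ parameters. We show that, in suitable coordinates, all but $k$ of them can be estimated from the ranks of $n$ observations at rate $n^{-3/2}$, and that this rate is minimax optimal. If only the tail is max-linear, with second-order parameter $\rho$, their minimax rate is $n^{-3\rho/(2\rho+3)}$ instead of the usual $n^{-\rho/(2\rho+1)}$. The reason is that the clusters determine the marginal transformations far more precisely than the empirical distribution functions do. As an application we obtain a rank-based estimator which is semiparametrically efficient at almost every max-linear copula. It matches an oracle who knows everything except the scales and the tail index of the factors.
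\end{abstract}

\section{Introduction}\label{Sec:intro}

Almost every analysis of extremal dependence begins by replacing the observations with their ranks. If $l$ of the $n$ observations are regarded as extreme, this distorts their directions by amounts of order $l^{-1/2}$. The distortion is shared by neighboring observations and does not average out, and it is commonly accepted as the price of not knowing the margins.

The price seems particularly high for max-linear models, in which extreme events occur along $k$ rays. When the variables are observed on their original scale, ratios of components can reveal the rays exactly, see \cite{DR89} and \cite{GKL21}. With unknown margins this device fails, and there is no density on which to base a likelihood. \cite{EKS12} and \cite{EKS18} therefore fit the stable tail dependence function, and \cite{YS14} fit the distribution function. \cite{JW20} apply spherical $k$-means to the rank-transformed extremes. They prove that the cluster centers are consistent, and in their simulations the centers locate the rays more accurately than the earlier methods. This raises the question of how much information the clusters contain, and of what the best estimator is.

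Later work has added spectral clustering, see \cite{ADS24}, order selection and large deviation bounds, see \cite{DTB24}, and finite-sample guarantees in high dimensions, see \cite{BB25}. Minimax rates for the spectral measure of linear factor models, observed on their original scale and with known tail index, are derived in \cite{ZBMNW23}. All error bounds for rank-based estimators of max-linear models that we know of are of order $l^{-1/2}$ or larger. Efficient rank-based estimators are available for certain smooth copula families, see \cite{SAW14}, but that theory requires a copula density.

In this paper we give two answers. First, we find the minimax rate of every smooth real functional of a max-linear model with unknown margins, see Theorem~\ref{Th:main}. Exactly two rates occur. The usual rate is forced in only $k$ directions of the parameter space, which correspond to the relative scales and the tail index of the factors. The remaining parameters, which we call the \emph{shape} of the model, can be estimated with error $l^{-3/2}$. This is smaller than the resolution $1/l$ of the ranks themselves. For an exact max-linear copula one may take $l=n$. Second, for exact max-linear copulas we construct an efficient estimator of the whole parameter, see Theorem~\ref{Th:eff}. Its limit law has rank $k$, however large $d$ is.

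The idea is to use the clusters as curves and not only through their centers. Each cluster is a monotone curve which links any two of the variables it involves. If we pass from one variable to another along one cluster and return along a second, we obtain a map of the first variable to itself. On the unknown correct scale all these maps are translations, and the ratio of two translation lengths is a rotation number, which no change of scale can alter. At the population level this is the principle behind additive conjoint measurement, see \cite{LT64}. Deterministic rates for a related problem of recovering a scale from order relations are given in \cite{EJ19}.

Section~\ref{Sec:background} describes the models and defines the shape. Section~\ref{Sec:main} contains the estimator, the minimax theorem and its proof. We turn to efficient estimation in Section~\ref{Sec:eff} and close with examples in Section~\ref{Sec:examples}.

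\section{Background}\label{Sec:background}

\subsection{Multivariate extreme value theory}

Let $A=(a_{ij})$ be a non-negative $k\times d$ matrix with rows $\mathbf a_1,\ldots,\mathbf a_k$ and column sums one, and let $Z_1,\ldots,Z_k$ be independent standard Fr\'echet variables. The max-linear vector $(\max_i a_{ij}Z_i)_{j\le d}$ has the stable tail dependence function
$$ L_A(x)=\sum_{i=1}^k\max_{j\le d}a_{ij}x_j,\qquad x\in[0,\infty)^d, $$
and its spectral measure is concentrated on the \emph{prototypes} $\mathbf a_i/\|\mathbf a_i\|$, see \cite{EKS12}, Section 6.

We observe $n$ independent copies of a vector $\mathbf X$ with unknown continuous margins $F_1,\ldots,F_d$, and consider two models. The \emph{exact model} $\cP_*(A)$ consists of all such laws with the copula of the max-linear vector. For given $\rho,K>0$, the \emph{tail model} $\cP_\rho(A)$ consists of all such laws with
\begin{equation}\label{Eq:second}
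\sup_{x\in[0,1]^d}\big|t^{-1}P\big(\exists j:1-F_j(X_j)<tx_j\big)-L_A(x)\big|\le Kt^\rho,\qquad 0<t\le 1/k.
\end{equation}
This is the standard second-order condition, (C1) in \cite{EKS12}. It allows for noise, and no observation needs to lie on a ray. By a Taylor expansion the exact model satisfies \eqref{Eq:second} with $\rho=1$ and some $K=K(d)$. We write $\cP(A)$ for either model.

\subsection{The shape of a max-linear model}

Suppose that $X_j=g_j(\max_i a_{ij}\ee^{\omega_i}Z_i^\kappa)$ with strictly increasing $g_j$, $\omega\in\R^k$ and $\kappa>0$. Thus we keep the loadings, but give the factors other scales and another tail index. The law of $\mathbf X$ then has the max-linear copula with matrix
\begin{equation}\label{Eq:orbit}
A(\omega,\kappa)_{ij}=\frac{(\ee^{\omega_i}a_{ij})^{1/\kappa}}{\sum_{i'}(\ee^{\omega_{i'}}a_{i'j})^{1/\kappa}}.
\end{equation}
The shape will be the part of $A$ which is not affected by $(\omega,\kappa)$.

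We fix the supports $J_i=\{j:a_{ij}>0\}$ and put $\alpha_{ij}=\log a_{ij}\in[-\infty,0]$. Assume that the bipartite graph of factors and variables with edges $(i,j)$, $j\in J_i$, is connected, and that its number of independent cycles,
$$ r=\sum_i|J_i|-k-d+1, $$
is at least two. For a positive matrix $r=(k-1)(d-1)$.

A \emph{step} is a triple $e=(i,j,j')$ with distinct $j,j'\in J_i$. It leads from $j$ to $j'$. A \emph{loop} $\gamma$ is a sequence of consecutive steps which leads from variable $1$ back to variable $1$. For an array $b=(b_{ij})$ put $b(e)=b_{ij'}-b_{ij}$, and let $b(\gamma)$ be the sum of $b(e)$ over the steps of $\gamma$. Choose loops $\gamma_1,\ldots,\gamma_r$ which form a basis of the cycle space, and define the logarithmic cross-ratios
$$ \beta_q=\alpha(\gamma_q),\qquad q=1,\ldots,r. $$
Matrices with the given supports correspond to arrays $\alpha$ modulo the addition of a constant to each column. On this space $\beta$ is a linear map onto $\R^r$, and its kernel consists of the arrays which are constant in each row. So $\beta$ and $k-1$ further linear coordinates parametrize the model. The transformation \eqref{Eq:orbit} replaces $\beta$ by $\beta/\kappa$ and moves the further coordinates freely. Hence, on $\{\beta_r>0\}$, its $k$-dimensional orbits are the level sets of the \emph{shape}
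$$ \theta=(\beta_1/\beta_r,\ldots,\beta_{r-1}/\beta_r). $$

Our parameter set $\cA$ is a product of non-degenerate compact intervals in the coordinates given by $\theta$, $\beta_r>0$ and the $k-1$ further coordinates. To fix the labels of the factors we assume that $\mathbf a_i$ and $\mathbf a'_{i'}$ are not proportional if $A,A'\in\cA$ and $i\ne i'$. After renumbering and reversing loops, every $A$ with distinct prototypes and $\beta\neq0$ has such a neighborhood.

\section{The main result}\label{Sec:main}

We split the data into three samples, numbered 0, 1 and 2, and estimate the shape in four stages.
\begin{enumerate}
\item From sample 0, estimate the margins, and find prototypes by spherical $k$-means.
\item From samples 1 and 2, select the observations in thin tubes around the prototypes.
\item Using sample 1, adjust the marginal transformations so that all clusters become straight at the same time. This is a convex problem, and it gives the shape up to an error $1/l$.
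\item Using sample 2, estimate and remove the remaining error.
\end{enumerate}

We call $\varepsilon_n$ the \emph{minimax rate} of $\Phi:\cA\to\R$ if some estimator $\hat\Phi_n$ satisfies
$$ \lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{A\in\cA,\,P\in\cP(A)}P\big(|\hat\Phi_n-\Phi(A)|>C\varepsilon_n\big)=0, $$
and there is a $c>0$ such that every estimator, rank-based or not, satisfies
$$ \liminf_{n\to\infty}\ \sup_{A\in\cA,\,P\in\cP(A)}P\big(|\hat\Phi_n-\Phi(A)|>c\varepsilon_n\big)\ge1/4 . $$

\begin{theorem}\label{Th:main}
Let $\Phi:\cA\to\R$ be continuously differentiable and not constant.
\begin{itemize}
\item[a)] If $\Phi(A)$ depends on $A$ only through the shape $\theta$, its minimax rate is
$$ n^{-3/2}\ \text{ in the exact model},\qquad n^{-3\rho/(2\rho+3)}\ \text{ in the tail model}. $$
\item[b)] Otherwise its minimax rate is $n^{-1/2}$ in the exact model and $n^{-\rho/(2\rho+1)}$ in the tail model.
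\end{itemize}
All four rates are attained by estimators which depend only on the ranks.
\end{theorem}

\begin{remark}
The substance of the theorem is part a). Part b) follows familiar lines, compare \cite{EKS12} and \cite{HW84}, and shows that a) cannot be extended to any other functional. For $\rho>3/4$ the shape can be estimated faster than $n^{-1/2}$ from the extremes alone. For $\rho=1$ the two rates are $n^{-3/5}$ and $n^{-1/3}$. The estimators use the knowledge of $\cA$, and thus of $k$ and the supports, and in the tail model also that of $\rho$.
\end{remark}

The proof takes up the rest of this section. For the upper bounds we let each of the three samples have size $n$, which only affects constants. We work along an arbitrary sequence $A=A_n\in\cA$, $P=P_n\in\cP(A_n)$, so that all $O_P$-statements are uniform. The constants $c,C>0$ do not depend on $n$ or on this sequence and may change from line to line. Throughout, $n$ is large.

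\subsection{Clusters and a pilot estimator}\label{Sub:pilot}

In the tail model let $l\to\infty$, $l/n\to0$, $\eta=(l/n)^\rho$ and $\Theta(x)=-\log(n(1-x)/l)$. In the exact model let $l=n$, $\eta=n^{-3/2}$ and $\Theta(x)=-\log(-\log x)$. Put
$$ V_j=\Theta(F_j(X_j)),\qquad \hat V_j=\Theta(\hat F_j(X_j)),\qquad \hat F_j(x)=\frac{\frac12+\#\{u\text{ in sample }0:X^u_j\le x\}}{n+1}. $$
Almost surely $\hat V_j=G_j(V_j)$ for a non-decreasing step function $G_j$ determined by sample 0. Let $\mu_n=(n/l)P(V\in\cdot)$. On each compact interval its marginal densities lie between $c$ and $C$.

Call $\{(t+\alpha_{ij})_{j\le d}:t\in\R\}\subset[-\infty,\infty)^d$ the $i$th \emph{ray}, and let $\mu$ put the measure $\ee^{-t}dt$ on each ray. Then
$$ \lambda(y):=\mu(v\not\le y)=L_A(\ee^{-y_1},\ldots,\ee^{-y_d}). $$
In the exact model $V_j=\max_i(T_i+\alpha_{ij})$ with independent standard Gumbel variables $T_i$, and $P(V\le y)=\ee^{-\lambda(y)}$.

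Let $\cW$ be a compact interval, large enough to contain in its interior all finite coordinate values considered below. A \emph{box} is a product of $d$ intervals with end points in $\cW\cup\{-\infty\}$, at least one of which is bounded below. Unbounded intervals include $-\infty$. The $\mu$-measure of a box is an alternating sum of at most $2^d$ values of $\lambda$. In the tail model, \eqref{Eq:second} gives $|\mu_n(v\not\le y)-\lambda(y)|\le C\eta$ on $\cW^d$, and so
\begin{equation}\label{Eq:box}
|\mu_n(B)-\mu(B)|\le C\eta\quad\text{for all boxes }B.
\end{equation}

The sets $\{v\not\le y\}$ and $\{v_j>s\}$, with $y\in\cW^d$ and $s\in\cW$, form a VC class whose union has probability $O(l/n)$. By the maximal inequality for such classes (\citealp{VW96}, Theorem 2.14.1), the number of $V^u$ from sample 0 in these sets, divided by $l$, is uniformly within $O_P(l^{-1/2})$ of their $\mu_n$-measure. From sample 0 define $\hat\lambda(y)=l^{-1}\#\{u:\hat V^u\not\le y\}$ in the tail model and $\hat\lambda(y)=-\log(n^{-1}\#\{u:\hat V^u\le y\})$ in the exact model. As $G_j$ is monotone and $\lambda$ is locally Lipschitz, we get, for every choice of $\cW$,
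\begin{equation}\label{Eq:unif}
\sup_{\cW}|G_j-\id|=O_P(l^{-1/2}),\qquad \sup_{\cW^d}|\hat\lambda-\lambda|=O_P(l^{-1/2}+\eta).
\end{equation}

Apply the procedure of \cite{JW20} to sample 0, with their threshold parameter equal to $\lfloor\sqrt n\rfloor$. Their Theorem 3.1 and the proof of their Proposition 3.3 show the following: if the empirical stable tail dependence function converges pointwise in probability to $L_A$, then the $k$ centers converge in probability to the prototypes of $A$. Both models satisfy \eqref{Eq:second}, so by \eqref{Eq:unif} this applies along every subsequence on which $A_n$ converges. Let $\tilde A$ be an element of $\cA$ whose prototypes are closest to the centers in the Hausdorff distance. Then $\tilde\alpha(e)-\alpha(e)\to0$ in probability for every step $e$.

Fix $M\ge3+2\sigma$, where $\sigma$ bounds the absolute partial sums of $\alpha$ along $\gamma_1,\ldots,\gamma_r$ for all $A\in\cA$. For an edge $(i,j)$ and $j'\in J_i$ put $\xi_{j'}(v)=v_{j'}-v_j-(\alpha_{ij'}-\alpha_{ij})$, and define the tubes
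$$ \cT(x,y,z)=\{v:\ |v_j|\le x,\ \ |\xi_{j'}(v)|\le y\text{ for }j'\in J_i,\ \ v_{j'}\le-z\text{ for }j'\notin J_i\}. $$
We can choose $h\in(0,1)$ and $M'$ such that, for all $A\in\cA$, the tube $\cT(M+2,4h,M'-1)$ meets no ray other than the $i$th. Indeed, ray $i'$ can only meet it if $J_{i'}\supset J_i$. A large $M'$ excludes strict inclusion, and a small $h$ excludes equality because the prototypes are distinct.

Let $\cT^-=\cT(M,h/2,M'+1)$ and $\cT^+=\cT(M+2,2h,M'-1)$, and let $\tilde\cT$ be $\cT(M+1,h,M')$ with $\tilde\alpha$ in place of $\alpha$. We write $\Omega_0$ for an event which is determined by sample 0 and whose probability tends to one, and we shrink it when necessary. On $\Omega_0$ we have $|\tilde\alpha(e)-\alpha(e)|\le h/10$ and $\sup_\cW|G_j-\id|\le h/10$, and therefore
\begin{equation}\label{Eq:sandwich}
V\in\cT^-\ \Longrightarrow\ \hat V\in\tilde\cT\ \Longrightarrow\ V\in\cT^+.
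\end{equation}

The box given by $0<v_j\le h/8$, by $|v_{j'}-\tilde\alpha_{ij'}+\tilde\alpha_{ij}|\le h$ for $j'\in J_i\setminus\{j\}$ and by $v_{j'}\le-M'$ for $j'\notin J_i$ has $\mu$-measure $a_{ij}(1-\ee^{-h/8})$ on $\Omega_0$. Replacing $\lambda$ by $\hat\lambda$ in the corresponding alternating sum estimates $a_{ij}$. Let the \emph{pilot estimator} $\hat A$ be an element of $\cA$ closest to these estimates, and write $\hat\alpha,\hat\beta$ for its parameters. By \eqref{Eq:unif},
\begin{equation}\label{Eq:pilot}
\hat A-A=O_P(l^{-1/2}+\eta).
\end{equation}
With $l=n^{2\rho/(2\rho+1)}$ in the tail model, this proves the upper bounds in Theorem~\ref{Th:main}~b).

For part a) we take $l=n^{2\rho/(2\rho+3)}$ in the tail model, so that
$$ \eta=l^{-3/2}\quad\text{in both models.} $$
An observation from sample 1 or 2 is \emph{selected} for the edge $(i,j)$ if $\hat V\in\tilde\cT$. In the exact model we require in addition that at least $\log n$ observations of sample 0 satisfy $\hat V^u\in\tilde\cT$ and $\max_{j'\in J_i}|\hat V^u_{j'}-\hat V_{j'}|\le x_n:=n^{-4/5}$. Let $\nu$ be the restriction of $\mu_n$ to the values of $V$ that lead to selection. Put
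$$ p^A_{ij}(s)=a_{ij}\ee^{-s}\ \text{ in the tail model},\qquad p^A_{ij}(s)=a_{ij}\ee^{-s}\ee^{-\lambda(y(s))}\ \text{ in the exact model}, $$
where $y(s)_{j'}=s+\alpha_{ij'}-\alpha_{ij}$ for $j'\in J_i$ and $y(s)_{j'}=-M'$ otherwise. This function is positive and Lipschitz in $(s,A)\in[-M,M]\times\cA$.

\begin{lemma}\label{Lem:select}
Let $|J_i|\ge2$. The following holds on $\Omega_0$.
\begin{itemize}
\item[a)] The measure $\nu$ is carried by a non-random set $\cD\subset\cT^+$ with $\int_\cD|\xi_{j'}|\,d\mu_n\le C\eta$ for $j'\in J_i$.
\item[b)] There is a function $\tilde p$ on $[-M,M]$ with $c\le\tilde p\le C$ and $\sup|\tilde p-p^A_{ij}|=O_P(l^{-1/2})$, such that $|\nu(v_j\in I)-\int_I\tilde p|\le C\eta$ for all intervals $I\subset[-M,M]$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Tail model.} Let $I\subset[-M-2,M+2]$ be an interval of length at most $h/8$ with left end point $s$. Let $B^+$ be the box given by $v_j\in I$, by $|v_{j'}-s-\alpha_{ij'}+\alpha_{ij}|\le3h$ for $j'\in J_i\setminus\{j\}$ and by $v_{j'}\le-M'+1$ for $j'\notin J_i$. Define $B^-$ in the same way with $h/4$ and $-M'-1$. Both boxes meet only ray $i$ and have $\mu$-measure $\int_Ip^A_{ij}$. If $I\subset[-M,M]$, the selected values with $v_j\in I$ form a set between $B^-$ and $B^+$, by \eqref{Eq:sandwich}. So \eqref{Eq:box} gives b) with $\tilde p=p^A_{ij}$, first for short intervals and then by addition for all.

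For a) take $\cD=\cT^+$, which is covered by a bounded number of boxes $B^+$. With $v'=v_{j'}-\alpha_{ij'}+\alpha_{ij}$ we have
$$ |\xi_{j'}(v)|=\int\big(\one\{v_j\le t<v'\}+\one\{v'\le t<v_j\}\big)\,dt. $$
Either event meets $B^+$ in a box of $\mu$-measure zero, which is empty unless $t$ lies in a bounded set. Now use \eqref{Eq:box}.

\emph{Exact model.} Call an observation \emph{pure} if $V_{j'}=T_i+\alpha_{ij'}$ for all $j'\in J_i$. If $V\in\cT^+$ is not pure, then at least two different factors attain the maxima in the coordinates $J_i$. Otherwise a single factor $i'\ne i$ would attain all of them, and ray $i'$ would meet $\cT^+$. The $T_{i'}$ are independent and have bounded densities. Hence the non-pure observations in $\cT^+$ have the following two properties. Those whose coordinates $J_i$ lie in a given cube of side $Cx_n$ have probability $O(x_n^2)$. Among those with $\max_{j'}|\xi_{j'}|\le Cx_n$, the variable $V_j$ has a sub-probability density of order $O(x_n)$.

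By binomial tail bounds and a union bound over a polynomially fine grid, we may assume the following on $\Omega_0$.
\begin{itemize}
\item[(i)] $c\le(G_{j'}(s')-G_{j'}(s))/(s'-s)\le C$ for all $j'$ and all $s,s'\in\cW$ with $s'-s\ge n^{-9/10}$.
\item[(ii)] Every subinterval of $[-M,M]$ of length $cx_n$ contains the $j$th coordinates of at least $\log n$ pure observations of sample 0 in $\cT^-$. Their expected number is of order $n^{1/5}$.
\item[(iii)] Every cube of side $Cx_n$ in the coordinates $J_i$ contains fewer than $\log n$ non-pure observations of sample 0 in $\cT^+$. Their expected number is $O(n^{-3/5})$.
\end{itemize}
By (i) and (iii), a selected observation is within $Cx_n$ of a pure one in the coordinates $J_i$. So it lies in $\cD=\cT^+\cap\{\max_{j'}|\xi_{j'}|\le Cx_n\}$, and $\int_\cD|\xi_{j'}|\,d\mu_n\le Cx_n^2\le C\eta$. This is a).

By (i) and (ii), a pure observation with $|V_j|\le M$ is selected if and only if $\hat V_{j'}\le-M'$ for all $j'\notin J_i$. This means that these $V_{j'}$ lie below thresholds equal to $-M'+O_P(n^{-1/2})$. If the thresholds were exactly $-M'$, these observations would give $V_j$ the density $p^A_{ij}$, as one sees by conditioning on $T_i$. The non-pure observations add $O(x_n)$. So b) holds with $\tilde p$ equal to the density of $v_j$ under $\nu$.
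\end{proof}

\subsection{Straightening the clusters}\label{Sub:fit}

For a step $e=(i,j,j')$, let $\cS^1_e$ and $\cS^2_e$ be the sets of observations from samples 1 and 2 that are selected for $(i,j)$. Let $H$ be Huber's loss, given by $H(x)=x^2$ for $|x|\le l^{-1/2}$ and $H(x)=2l^{-1/2}|x|-1/l$ otherwise. It is $2l^{-1/2}$-Lipschitz, lies between $\min(x^2,l^{-1/2}|x|)$ and twice this value, and satisfies $H(x+y)\le2H(x)+2H(y)$. We minimize
$$ Q(\varphi,b)=\sum_{e=(i,j,j')}\ \sum_{u\in\cS^1_e}H(\hat R^u_e),\qquad \hat R^u_e=\varphi_{j'}(\hat V^u_{j'})-\varphi_j(\hat V^u_j)-b(e), $$
over all arrays $b$ and functions $\varphi_1,\ldots,\varphi_d:\R\to\R$ such that
\begin{equation}\label{Eq:constraints}
\varphi_j\text{ is $2C_0$-Lipschitz},\qquad\sup|\varphi_j-\id|\le l^{-1/3},\qquad b(\gamma_r)=\hat\beta_r.
\end{equation}
Here $C_0\ge1$ is a sufficiently large constant. Only finitely many values of $\varphi_j$ matter, so this is a finite-dimensional convex problem. From now on $(\varphi,b)$ is a solution, up to an error $1/l$ in $Q$. The adjusted transformations and their residuals along the true rays are
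$$ \psi_j=\varphi_j\circ G_j,\qquad R_e(s)=\psi_{j'}(s+\alpha(e))-\psi_j(s)-b(e),\qquad s\in I_0:=[-M+1,M-1]. $$

Let $N_j(s,s']$ count the observations of sample 0 with $V_j\in(s,s']$. It is binomial with mean between $cl(s'-s)$ and $Cl(s'-s)$. On $\Omega_0$ the mean value theorem gives
\begin{equation}\label{Eq:incr}
cN_j(s,s']/l\le G_j(s')-G_j(s)\le CN_j(s,s']/l,\qquad s<s'\text{ in }\cW.
\end{equation}
In particular $\E[|G_j(s')-G_j(s)|;\Omega_0]\le C|s'-s|$. The set $\cD$ in Lemma~\ref{Lem:select}~a) is not random and the samples are independent. It follows that
\begin{equation}\label{Eq:Xi}
\Xi:=\sum_e\sum_{u\in\cS^1_e\cup\cS^2_e}\big|G_{j'}(V^u_{j'})-G_{j'}(V^u_j+\alpha(e))\big|=O_P(l\eta)=O_P(l^{-1/2}).
\end{equation}

\begin{lemma}\label{Lem:fit}
For every step $e$ we have $\int_{I_0}H(R_e)=O_P(l^{-2})$ and $\int_{I_0}|R_e|=O_P(l^{-1})$.
\end{lemma}

\begin{proof}
We first show that $Q(\varphi,b)=O_P(1/l)$, by constructing a Lipschitz approximate inverse of $G_j$. For $y\in\cW$ put
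$$ \varphi^0_j(y)=\inf_{s\in\cW}\big(s+C_0|y-G_j(s)|\big). $$
This function is $C_0$-Lipschitz and differs from the identity by at most $C_0\sup_\cW|G_j-\id|$. Moreover,
$$ 0\le\Delta_j(s):=s-\varphi^0_j(G_j(s))=\sup_{s'\in\cW,\,s'\le s}\big(s-s'-C_0(G_j(s)-G_j(s'))\big). $$
If $\Delta_j(s)>x$, then $C_0(G_j(s)-G_j(s-2^mx))\le2^{m+1}x$ for some integer $m\ge0$ with $s-2^mx\in\cW$. For large $C_0$, \eqref{Eq:incr} then forces $N_j(s-2^mx,s]$ to be less than half its mean. By Chernoff's bound,
$$ P(\Delta_j(s)>x;\Omega_0)\le\sum_{m\ge0}\ee^{-cl2^mx},\qquad\text{and so}\qquad\E[\Delta_j(s)^2;\Omega_0]\le Cl^{-2}. $$
Let $\kappa=\hat\beta_r/\beta_r=1+O_P(l^{-1/2})$. Extend $\kappa\varphi^0_j$ from $\cW$ to $\R$ with slope one. On $\Omega_0$ the pair $(\kappa\varphi^0,\kappa\alpha)$ satisfies \eqref{Eq:constraints}, and its residuals are $\kappa(\xi_{j'}(V^u)-\Delta_{j'}(V^u_{j'})+\Delta_j(V^u_j))$. By Lemma~\ref{Lem:select}~a),
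$$ \E[Q(\kappa\varphi^0,\kappa\alpha);\Omega_0]\le Cl\,(l^{-1/2}\eta+l^{-2})\le C/l. $$

To pass from the sample points to all of $I_0$, we assign each $s$ to a nearby observation so that no observation is used too much. We use the allocation rule of the extra head problem, see \cite{HP05}. Fix $e$ and let $N$ be the counting measure of the $V^u_j$, $u\in\cS^1_e$. By Lemma~\ref{Lem:select}~b) there is a $c_1>0$ such that, on $\Omega_0$, the conditional mean of $N(s,s+x]$ is at least $2c_1lx$ whenever $x\ge1/l$ and $(s,s+x]\subset[-M,M]$. For $s\in I_0$ put
$$ \tau(s)=\inf\{s'>s:N(s,s']\ge c_1l(s'-s)\}. $$
Given sample 0, the probability of $\tau(s)>s+x$ is at most $\ee^{-c_1lx/4}$ for $1/l\le x\le1$. With probability tending to one, $\tau(s)\le s+1$ for all $s\in I_0$, since each $(s,s+1]$ contains one of finitely many fixed intervals of length $3/4$. In that case $\tau(s)=V^{u(s)}_j$ for some $u(s)\in\cS^1_e$.

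Each $u$ is assigned a set of Lebesgue measure at most $1/(c_1l)$. To see this, let $Z(s)=s-N(-M,s]/(c_1l)$. If $\tau(s)=t$, then $Z>Z(s)$ on $(s,t)$ and $Z(t)\le Z(s)$. Hence $Z$ maps $\tau^{-1}(t)$ injectively into $[Z(t),Z(t-)]$. This interval has length $1/(c_1l)$, and $Z$ is piecewise a translation.

By the Lipschitz constraint, with $u=u(s)$,
\begin{align*}
|R_e(s)|\le|\hat R^u_e|&+2C_0\big|G_{j'}(V^u_{j'})-G_{j'}(V^u_j+\alpha(e))\big|\\
&+2C_0\big(G_j(\tau(s))-G_j(s)\big)+2C_0\big(G_{j'}(\tau(s)+\alpha(e))-G_{j'}(s+\alpha(e))\big).
\end{align*}
Given sample 0, the variable $l\min(\tau(s)-s,1)$ is stochastically dominated on $\Omega_0$ by a fixed law with exponential tails. By monotonicity of the $G_j$ and by \eqref{Eq:incr}, the last two terms therefore have second moments $O(l^{-2})$ on $\Omega_0\cap\{\tau(s)\le s+1\}$. Applying $H$ and integrating gives
$$ \int_{I_0}H(R_e)\le\frac Cl\big(Q(\varphi,b)+l^{-1/2}\,\Xi\big)+O_P(l^{-2})=O_P(l^{-2}). $$
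The second claim follows from $|x|\le H(x)^{1/2}+l^{1/2}H(x)$.
\end{proof}

\subsection{The correction step}\label{Sub:corr}

The error of the fitted shape is an exact linear functional of the residuals. Let $\gamma=(e_1,\ldots,e_p)$ be one of the basic loops, and put $\sigma_m=\alpha(e_1)+\cdots+\alpha(e_{m-1})$. The residuals telescope:
\begin{equation}\label{Eq:telescope}
\psi_1(s+\alpha(\gamma))-\psi_1(s)=b(\gamma)+\sum_{m=1}^pR_{e_m}(s+\sigma_m).
\end{equation}
Let $\Lambda(s)=\min(1,\max(0,s))$ and $W_x(s)=\Lambda(s)-\Lambda(s-x)$. Then $W_x$ is Lipschitz, has compact support and has integral $x$. The expression
$$ \int W_y(s)\big(\psi_1(s+x)-\psi_1(s)\big)ds=\int\psi_1(s)\big(\Lambda(s-x)+\Lambda(s-y)-\Lambda(s-x-y)-\Lambda(s)\big)ds $$
is symmetric in $x$ and $y$, whatever $\psi_1$ is. For a second basic loop $\gamma'$ define
$$ Y(\gamma,\gamma')=\sum_{m=1}^p\int W_{\alpha(\gamma')}(s-\sigma_m)R_{e_m}(s)\,ds. $$
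By the choice of $M$, the weights vanish outside $[-M+2,M-2]$. By \eqref{Eq:telescope}, the quantity $\alpha(\gamma')b(\gamma)+Y(\gamma,\gamma')$ is symmetric in $\gamma$ and $\gamma'$. Since $b(\gamma_r)=\hat\beta_r$, we obtain the identity
\begin{equation}\label{Eq:identity}
\theta_q=\frac{b(\gamma_q)}{\hat\beta_r}+\frac{Y(\gamma_q,\gamma_r)-Y(\gamma_r,\gamma_q)}{\beta_r\hat\beta_r}.
\end{equation}
The last term is $O_P(1/l)$ by Lemma~\ref{Lem:fit}. It remains to estimate it with an error which is smaller by the factor $l^{-1/2}$.

Each $Y$ is a sum of integrals $\int w^AR_e$, where $w^A(s)$ is a known Lipschitz function of $(s,A)$. For $e=(i,j,j')$ we estimate such an integral by
\begin{equation}\label{Eq:MC}
\frac1l\sum_{u\in\cS^2_e}\frac{w^{\hat A}(\hat V^u_j)}{p^{\hat A}_{ij}(\hat V^u_j)}\,\hat R^u_e .
\end{equation}
Let $\hat Y$ denote the resulting sums. Our estimator of the shape is
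$$ \hat\theta_q=\frac{b(\gamma_q)}{\hat\beta_r}+\frac{\hat Y(\gamma_q,\gamma_r)-\hat Y(\gamma_r,\gamma_q)}{\hat\beta_r^2},\qquad q<r. $$

\begin{proof}[Proof of the upper bounds in Theorem~\ref{Th:main} a)]
Condition on samples 0 and 1. Let $g$ be either $R_ew^A/p^A_{ij}$ or $|R_e|$ on $I_0$, and zero elsewhere. By \eqref{Eq:constraints} and the monotonicity of the $G_j$, the variation of $R_e$ on $I_0$ is bounded on $\Omega_0$. Together with Lemma~\ref{Lem:fit} this shows that $g$ has total variation $O_P(1)$, and hence that $H(g)$ has total variation $O_P(l^{-1/2})$. Integration by parts and Lemma~\ref{Lem:select}~b) give
$$ \int g(v_j)\,d\nu=\int g\tilde p+O_P(\eta),\qquad\int H(g(v_j))\,d\nu\le C\int_{I_0}H(R_e)+O_P(l^{-1/2}\eta)=O_P(l^{-2}). $$
The sum $l^{-1}\sum_{u\in\cS^2_e}g(V^u_j)$ has conditional mean $\int g\,d\nu$. The terms with $|g|\le l^{-1/2}$ contribute a variance of at most $l^{-1}\int H(g)\,d\nu$. The other terms contribute an expected absolute value of at most $l^{1/2}\int H(g)\,d\nu$. Therefore
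\begin{equation}\label{Eq:LLN}
\frac1l\sum_{u\in\cS^2_e}g(V^u_j)=\int g\tilde p+O_P(l^{-3/2}).
\end{equation}

In \eqref{Eq:MC} we may replace $\hat R^u_e$ by $R_e(V^u_j)$, at a cost $C\,\Xi/l=O_P(l^{-3/2})$. By \eqref{Eq:unif} and \eqref{Eq:pilot}, the weights differ from $(w^A/p^A_{ij})(V^u_j)$ uniformly by $O_P(l^{-1/2})$, and both vanish unless $V^u_j\in I_0$. By \eqref{Eq:LLN} for $g=|R_e|$, replacing the weights costs $O_P(l^{-1/2})\,O_P(l^{-1})$. Now \eqref{Eq:LLN} for the other choice of $g$ shows that \eqref{Eq:MC} equals
$$ \int w^AR_e\,\tilde p/p^A_{ij}+O_P(l^{-3/2})=\int w^AR_e+O_P(l^{-3/2}). $$
So $\hat Y-Y=O_P(l^{-3/2})$. As $Y=O_P(1/l)$ and $\hat\beta_r-\beta_r=O_P(l^{-1/2})$, the identity \eqref{Eq:identity} yields $\hat\theta-\theta=O_P(l^{-3/2})$. Finally, project $\hat\theta$ onto $\theta(\cA)$ and insert it into $\Phi$, which is a Lipschitz function of $\theta$.
\end{proof}

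\subsection{Lower bounds}\label{Sub:lower}

We first note that estimators gain nothing from looking beyond the ranks. The use of Ramsey's theorem to obtain order invariance is borrowed from complexity theory, see \cite{MSM85}.

\begin{lemma}\label{Lem:Ramsey}
Let $P,P'$ have continuous margins, and let $d_0$ be the total variation distance between the laws of the rank matrices of samples of size $n$. For every measurable $\phi:\R^{nd}\to[0,1]$ and $\epsilon>0$ there are laws $\bar P,\bar P'$ with continuous margins and with the copulas of $P,P'$, such that $\E_{\bar P'}\phi-\E_{\bar P}\phi\le d_0+6\epsilon$.
\end{lemma}

\begin{proof}
We may assume that $P$ and $P'$ have uniform margins. Divide $(0,1)$ into $m$ equal cells. Choose $m$ so large that, under both laws, the probability that two observations share a cell in some variable is below $\epsilon$. Take positive integers $z_{jq}$ which increase lexicographically in $(j,q)$, and independent variables $B_{jq}$, uniform on $[-B,B]$. On the $q$th cell put
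$$ g_j(x)=z_{jq}+\mathrm{logit}^{-1}\big(\mathrm{logit}(mx-q+1)+B_{jq}\big). $$
These maps are strictly increasing, so they preserve the copula and the continuity of the margins.

Suppose that no cell is shared. The integer parts of the transformed sample are determined by the rank matrix $\pi$ and by the set $\mathcal Z$ of the $nd$ integers that occur. Given the original sample, the logits of the fractional parts are shifts of independent uniform variables on $[-B,B]$. As $B\to\infty$ the shifts become negligible in total variation. So we can choose $B$, independently of the $z_{jq}$, such that under both laws the expectation of $\phi$ at the transformed sample is within $2\epsilon$ of $\E\,\bar\phi(\pi,\mathcal Z)$. Here $\bar\phi$ is the average of $\phi$ over unshifted fractional parts.

Color each set $\mathcal Z$ of $nd$ positive integers by the vector $(\lfloor\bar\phi(\pi,\mathcal Z)/\epsilon\rfloor)_\pi$. By Ramsey's theorem we can take the $z_{jq}$ from an infinite set all of whose subsets of size $nd$ have the same color. Then $\bar\phi$ is within $\epsilon$ of a $[0,1]$-valued function of $\pi$ alone. The claimed inequality thus holds on average over the $B_{jq}$, and hence for some choice of them.
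\end{proof}

Now choose an interior point $A$ of $\cA$ and an edge $(i^*,j^*)$ as follows. Let $A^\delta$ arise from $A$ by multiplying $a_{i^*j^*}$ by $\ee^\delta$ and renormalizing column $j^*$. We require that $\delta\mapsto\Phi(A^\delta)$ has a non-zero derivative at $0$, and that
\begin{equation}\label{Eq:generic}
\alpha_{i^*j^*}-\alpha_{ij^*}+\alpha_{ij}-\alpha_{i'j}+\alpha_{i'j'}-\alpha_{i^*j'}\ne0
\end{equation}
whenever $i\ne i^*$, $j\ne j^*$, $j'\ne j^*$ and all six terms are finite. This is possible. The edge directions span the tangent space, so for some edge the first requirement holds on a non-empty open set. The expressions in \eqref{Eq:generic} are linear forms in $\alpha$ modulo column constants in which $\alpha_{i^*j^*}$ has coefficient one, so their zero sets are nowhere dense.

We generate the sample from independent \emph{particles} $u$, each with a type $i(u)$, a level $T_u$ and a class $\chi_u\in\{0,1\}$. The position of $u$ in the variable $j\in J_{i(u)}$ is
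$$ x^\delta_{uj}=T_u+\alpha_{i(u)j}+\delta\chi_u\one\{j=j^*\},\qquad0\le\delta\le1. $$
\begin{itemize}
\item In the exact model there are $l=n$ particles of each type, with standard Gumbel levels and $\chi_u=\one\{i(u)=i^*\}$. An observation is the componentwise maximum of the positions of $k$ particles, one of each type.
\item In the tail model there are $n$ particles, with $P(i(u)=i,T_u\in dt)=\ee^{-t}dt$ for $t>\log k$. Let $t_0=\log(n/l)$ and $\chi_u=\one\{i(u)=i^*,T_u>t_0\}$. Each particle gives one observation. Its components in $J_{i(u)}$ are the positions. Its other components are independent and uniform on a fixed interval below all possible positions.
\end{itemize}
Let $P_\delta$ be the law of an observation. In the exact model $P_\delta\in\cP_*(A^\delta)$. In the tail model we claim that
\begin{equation}\label{Eq:member}
P_\delta\in\cP_\rho(A^\delta)\quad\text{for }0\le\delta\le c(l/n)^\rho.
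\end{equation}
Indeed, $P_0(\mathbf X\not\le y)=\lambda(y)$ if all $y_j\ge\log k$, so the left side of \eqref{Eq:second} vanishes for $P_0$. The same computation for $y_j\ge t_0+1$ shows that it vanishes for $P_\delta$ and $A^\delta$ when $t\le cl/n$. The distribution functions of $P_\delta$ and $P_0$ differ by at most $C\delta l/n$, and then the copulas differ by at most $d+1$ times as much. For $t>cl/n$ the left side of \eqref{Eq:second} is therefore at most $C\delta$, which proves \eqref{Eq:member}.

\begin{lemma}\label{Lem:TV}
Let $\delta=c_0l^{-3/2}$. The total variation distance between the laws of the rank matrices under $P_0$ and $P_\delta$ is at most $Cc_0+o(1)$, where $C$ does not depend on $c_0$.
\end{lemma}

\begin{proof}
The shift by $\delta$ reverses the order of about $\sqrt l$ pairs of particles. We undo all these reversals by moving the levels, without creating new ones and without changing the law of the levels much. Configuration-dependent shifts of this kind are used for hard-core particle systems, see \cite{Ri07}.

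\emph{The map.} Condition on all types and classes. Then $T=(T_u)$ has a density proportional to $\exp(-\sum_uU(t_u))$ on a product $\prod_uI_u$ of closed intervals. In the exact model $I_u=\R$ and $U(t)=t+\ee^{-t}$. In the tail model $U(t)=t$, and the finite end points of the $I_u$ are $\log k$ or $t_0$.

Call $u$ \emph{active} if $j^*\in J_{i(u)}$, and then write $s_u=x^0_{uj^*}$. If all active particles have the same class, the shift changes no order and we move nothing. Otherwise let $m_u$ be the minimum of $1/l$, of the distance from $T_u$ to the end points of $I_u$, and of the distances $|x^0_{uj}-x^0_{wj}|$ over all $w\ne u$ and all common variables $j\ne j^*$. Put
$$ D_\chi(s)=\min_{w\text{ active},\,\chi_w=\chi}\big(m_w+|s-s_w|\big),\qquad D=D_0+D_1,\qquad\zeta(x)=\Lambda(3x-1). $$
Let $v_u=0$ for inactive $u$, and for active $u$ let
$$ v_u=(1-2\chi_u)\,\zeta\left(\frac{D_{\chi_u}(s_u)}{\max(D(s_u),72\delta)}\right). $$
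Since $D_{\chi_u}(s_u)\le m_u\le1/l$, we have $v_u=0$ if $m_u\le24\delta$ or if $D(s_u)\ge3/l$. With respect to the supremum norm of the levels, $D_\chi(s_u)$ is $4$-Lipschitz. So almost everywhere
\begin{equation}\label{Eq:grad}
\sum_w|\partial_wv_u|\le\frac{36\cdot\one\{D(s_u)\le3/l\}}{\max(D(s_u),72\delta)}.
\end{equation}
Thus $\delta v$ is $\frac12$-Lipschitz in the supremum norm. Also $|v_u|\le1$, and $v_u$ vanishes within $24\delta$ of the end points of $I_u$. Extend $v$ to all real levels by composing it with the projection onto $\prod_uI_u$. The contraction principle then shows that $\Psi(t)=t+\delta v(t)$ is a bi-Lipschitz bijection of $\prod_uI_u$.

\emph{The map restores the ranks.} In a variable $j\ne j^*$, two particles at distance at most $24\delta$ do not move, and two particles at a larger distance cannot pass each other. For $j^*$, note that $D$ attains its minimum at some $s_u$. Suppose that this minimum is at least $72\delta$. Since $\zeta(1-x)=1-\zeta(x)$, we then have $v_u+\chi_u=f(s_u)$ with $f=\zeta(D_0/D)$. The shifted position of the moved particle $u$ is $s_u+\delta f(s_u)$. This is a strictly increasing function of $s_u$, because $\delta f$ is $\frac18$-Lipschitz. So the positions $x^\delta$ at the levels $\Psi(T)$ have the same order in every variable as the positions $x^0$ at the levels $T$. In both models this implies equal rank matrices.

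\emph{Close configurations are rare.} We now take expectations over types and classes as well, and show that
\begin{equation}\label{Eq:count}
\mathcal N(x):=\E\,\#\{u\text{ active}:D(s_u)\le x\}\le C(l^4x^3+l^2x^2),\qquad0<x\le3/l.
\end{equation}
If $D(s_u)\le x$, there are active particles $w_0,w_1$ of classes $0$ and $1$ with
$$ m_{w_0}+m_{w_1}+|s_u-s_{w_0}|+|s_u-s_{w_1}|\le x. $$
The expected number of particles of class 1 is $l$. All particles that appear below have levels within a bounded distance of $T_{w_1}$, where the intensity of particles is at most $Cl$. By independence, each further particle that is confined to a set of measure $O(x)$ contributes a factor $Clx$. The particle $u$ either coincides with one of the others or is so confined, and so it only affects the constant. For $x\ge1/l$ this already gives $\mathcal N(x)\le Cl$, as required.

Let $x<1/l$. Suppose first that $T_{w_0}$ or $T_{w_1}$ is within $x$ of an end point of its interval, which must then be $t_0$. This case includes $i(w_0)=i^*$, and it contributes $C(lx)^2$. In the remaining case $i:=i(w_0)\ne i^*$. There is a particle $w_0'\ne w_0$ within $x$ of $w_0$ in a variable $j\ne j^*$, and a particle $w_1'\ne w_1$ within $x$ of $w_1$ in a variable $j'\ne j^*$. These four particles are distinct. If $w_0'=w_1'$, of type $i'$ say, then adding three differences of positions shows that the expression in \eqref{Eq:generic} is at most $3x$ in absolute value. If $w_0'=w_1$ or $w_1'=w_0$, the same holds for an expression \eqref{Eq:generic} in which the two variables $j,j'$ coincide. Both are impossible for large $n$. So this case contributes $Cl(lx)^3$, and \eqref{Eq:count} follows.

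In particular, the ranks are restored except on an event of probability at most $\mathcal N(72\delta)=o(1)$. By \eqref{Eq:grad} and \eqref{Eq:count}, the Hilbert--Schmidt norm of the Jacobian satisfies
$$ \E\|\nabla v\|^2_{\mathrm{HS}}\le Cl^2\mathcal N(3/l)+C\int_{72\delta}^{3/l}\mathcal N(x)x^{-3}dx\le Cl^3+o(l^3). $$

\emph{The map is hard to detect.} Given types and classes, the Kullback--Leibler divergence of the law of $T$ from that of $\Psi^{-1}(T)$ is, by a change of variables,
$$ \E\Big[\sum_u\big(U(T_u+\delta v_u)-U(T_u)\big)-\log\det(\mathrm{Id}+\delta\nabla v)\Big]. $$
Integration by parts gives $\E[U'(T_u)v_u]=\E[\partial_uv_u]$. Hence the sum has expectation $\delta\,\E\operatorname{tr}\nabla v+O(l\delta^2)$, where the remainder is absent in the tail model. The eigenvalues $z$ of $\delta\nabla v$ satisfy $|z|\le1/2$, so that $|z-\log(1+z)|\le|z|^2$. By Schur's inequality $\sum|z|^2\le\delta^2\|\nabla v\|^2_{\mathrm{HS}}$. The divergence, averaged over types and classes, is thus at most $Cc_0^2+o(1)$.

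By Pinsker's inequality the laws of $T$ and $\Psi^{-1}(T)$, and hence those of $\Psi(T)$ and $T$, are on average within $Cc_0+o(1)$ in total variation. Together with the restoration of the ranks this proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{Th:main}]
a) Take $\delta=c_0l^{-3/2}$, with $c_0$ so small that \eqref{Eq:member} applies and that the distance in Lemma~\ref{Lem:TV} is eventually below $1/3$. We have $|\Phi(A^\delta)-\Phi(A)|\ge c\delta$. Given an estimator, let $\phi$ be the indicator that it is closer to $\Phi(A^\delta)$ than to $\Phi(A)$. Membership in $\cP(\cdot)$ depends only on the copula. So Lemma~\ref{Lem:Ramsey} provides laws in $\cP(A)$ and $\cP(A^\delta)$ for which the two error probabilities of $\phi$ sum to at least $1/2$. Under one of them the estimation error is at least $c\delta/2$ with probability at least $1/4$.

b) If $\Phi$ is not a function of $\theta$, there is an interior point $A$ at which $\Phi(A(\omega,\kappa))$ has a non-zero derivative in some direction at $(0,1)$. Move $(\omega,\kappa)$ a distance $\delta=c_0l^{-1/2}$ in this direction, and perturb $P_0$ as follows. In the exact model, with $l=n$, replace each level $T_u$ by $\kappa T_u+\omega_{i(u)}$. In the tail model, with $l=n^{2\rho/(2\rho+1)}$, change only the conditional law of a particle given $T_u>t_0$. Let its type be $i$ with probability proportional to $\ee^{\omega_i/\kappa}$, and let $T_u-t_0$ be independent and exponential with mean $\kappa$. The proof of \eqref{Eq:member} shows that the new law lies in $\cP_\rho(A(\omega,\kappa))$ for small $c_0$. In both models the squared Hellinger distance between the laws of the two samples is at most $Cl\delta^2=Cc_0^2$, and we conclude as in a).
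\end{proof}

\section{Application to efficient estimation}\label{Sec:eff}

The rank transformation $G_j$ differs from the identity by terms of order $l^{-1/2}$. We now show that the adjusted transformations $\psi_j$ are affine, with a common slope, up to errors of order $1/l$ in a weak sense. On the Fr\'echet scale this means that the margins are recovered up to scale factors and a single power. Call $A$ \emph{Diophantine} if $\inf_{m\ge1}m^2\operatorname{dist}(m\theta_1,\mathbb Z)>0$. By the Borel--Cantelli lemma, almost every $A\in\cA$ is Diophantine.

\begin{proposition}\label{Prop:margins}
Consider either model with $\eta=l^{-3/2}$, and fix a Diophantine $A$. Let $M_0>0$, and let $M$ be large in terms of $M_0$ and $\cA$. Put $\kappa=\hat\beta_r/\beta_r$. There are random variables $z_j=O_P(l^{-1/3})$ such that
\begin{itemize}
\item[a)] $\int f(s)(\psi_j(s)-\kappa s-z_j)\,ds=O_P(1/l)$ for every smooth $f$ with support in $[-M_0,M_0]$;
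\item[b)] $b(e)=\kappa\alpha(e)+z_{j'}-z_j+O_P(1/l)$ for every step $e=(i,j,j')$.
\end{itemize}
\end{proposition}

\begin{proof}
The supports of all test functions below are bounded in terms of $M_0$ and $\cA$, so for large $M$ only residuals on $I_0$ occur. Put $\varepsilon_j=\psi_j-\kappa\,\id$. By \eqref{Eq:identity} and \eqref{Eq:constraints} we have $b(\gamma_q)=\kappa\beta_q+O_P(1/l)$ for all $q\le r$. So by \eqref{Eq:telescope} and Lemma~\ref{Lem:fit}, the functions $\varepsilon_1(\cdot+\beta_q)-\varepsilon_1$ are $O_P(1/l)$ in $L^1$ on the relevant interval.

Let $f$ be smooth with compact support and $\int f=0$. Its periodization $\bar f=\sum_mf(\cdot+m\beta_r)$ has mean zero. Divide its $m$th Fourier coefficient by $\ee^{-2\pi\mathrm{i}m\theta_1}-1$. As $A$ is Diophantine, this gives a smooth $\beta_r$-periodic function $\bar g$ with $\bar g(\cdot-\beta_1)-\bar g=\bar f$. Let $g_1=\bar g\,\one_{[0,\beta_r)}$. Then $f_*=f-g_1(\cdot-\beta_1)+g_1$ has periodization zero. Hence $g_r=-\sum_{m\ge0}f_*(\cdot-m\beta_r)$ is bounded, has compact support and satisfies $g_r(\cdot-\beta_r)-g_r=f_*$. Therefore
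$$ \int f\varepsilon_1=\sum_{q\in\{1,r\}}\int g_q(s)\big(\varepsilon_1(s+\beta_q)-\varepsilon_1(s)\big)ds=O_P(1/l). $$
For every step we have
\begin{equation}\label{Eq:step}
\varepsilon_{j'}(s+\alpha(e))-\varepsilon_j(s)=b(e)-\kappa\alpha(e)+R_e(s).
\end{equation}
As the graph is connected, $\int f\varepsilon_j=O_P(1/l)$ follows for all $j$ and all such $f$. Now put $z_j=\int f_0\varepsilon_j$ for a fixed smooth probability density $f_0$ with compact support. This gives a), and integrating \eqref{Eq:step} against $f_0$ gives b). The bound on $z_j$ comes from \eqref{Eq:constraints}.
\end{proof}

For the rest of this section we work in the exact model. Consider an oracle who observes $X_j=g_j(\max_ia_{ij}\ee^{\omega_i}Z_i^\kappa)$, knows $A$ and all $g_j$, and only has to estimate $\vartheta=(\omega,\kappa)$ near $\vartheta_0=(0,1)$ in order to find the matrix $A(\vartheta)$ in \eqref{Eq:orbit}. Equivalently, the oracle observes $V(\alpha,\vartheta)$, where
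$$ V(b,\vartheta)_j=\max_{i:\,j\in J_i}(\kappa T_i+\omega_i+b_{ij}). $$
This is a parametric submodel of the exact model. It is the image of a Gumbel location-scale family under a fixed map. Hence it is differentiable in quadratic mean, and its score $\dot\ell(V)$ at $\vartheta_0$ is the conditional expectation, given $V$, of the Gumbel score
$$ \Big(1-\ee^{-T_1},\ \ldots,\ 1-\ee^{-T_k},\ \sum_i(T_i-T_i\ee^{-T_i}-1)\Big), $$
see \cite{vdV98}, Section 25.5.

The information $\cI=\E\,\dot\ell\dot\ell^\top$ is non-singular. Indeed, with $q_i(y)=\max_ja_{ij}\ee^{-y_j}$, the derivative of $-\log P(V\le y)$ in a direction $(\dot\omega,\dot\kappa)$ is $\sum_iq_i(y)(\dot\omega_i-\dot\kappa\log q_i(y))$. Suppose that it vanishes for all $y$. Shifting all $y_j$ by the same amount gives $\dot\kappa=0$. Then $\dot\omega=0$, because alternating sums over boxes separate the rays.

Let $\dot A$ be the derivative of $\vartheta\mapsto A(\vartheta)$ at $\vartheta_0$, which has rank $k$. By the convolution and local asymptotic minimax theorems (\citealp{vdV98}, Chapter 8), the best possible limit law for the oracle is $N(0,\dot A\cI^{-1}\dot A^\top)$. This is all the more a bound for a statistician who knows neither $A$ nor the $g_j$.

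\begin{theorem}\label{Th:eff}
There is a rank-based estimator $\hat A^*_n$ such that, for Lebesgue almost every $A\in\cA$ and every $P\in\cP_*(A)$,
$$ \sqrt n(\hat A^*_n-A)=\frac1{\sqrt n}\sum_{u=1}^n\dot A\cI^{-1}\dot\ell(V^u)+o_P(1)\ \xrightarrow{d}\ N(0,\dot A\cI^{-1}\dot A^\top). $$
Thus $\hat A^*_n$ has the efficient influence function of the oracle, and its limiting covariance has rank $k$.
\end{theorem}

\begin{proof}
Let $f_1,f_2,\ldots$ be smooth functions with compact support which are dense in $C_0(\R^d)$. Fix $N$, put $f=(f_1,\ldots,f_N)^\top$, and choose $M_0$ such that $f$ vanishes outside $[-M_0+1,M_0-1]^d$. Let $A$ be Diophantine.

Set aside two samples of size $l=\lfloor n^{9/10}\rfloor$, and compute $\hat A$, $\varphi$ and $b$ from them as in Sections~\ref{Sub:pilot} and~\ref{Sub:fit}. Note that $l^{-2/3}=o(n^{-1/2})$. Each row of $b$ is only determined up to a constant, which we fix by making one of its entries equal to that of $\hat\alpha$. By Proposition~\ref{Prop:margins}~b) there is a random $\omega$ with
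\begin{equation}\label{Eq:b}
b_{ij}=\kappa\alpha_{ij}+z_j-\omega_i+O_P(1/l).
\end{equation}
With $\vartheta=(\omega,\kappa)$, both $b-\alpha$ and $\vartheta-\vartheta_0$ are $O_P(l^{-1/3})$.

Let $m(b,\vartheta)=\E f(V(b,\vartheta))$. Writing it as an integral against the Gumbel densities shows that it is smooth in $\vartheta$, and that it and its $\vartheta$-derivatives are locally Lipschitz in $b$. Condition on the samples that were set aside, and write $\psi(V)=(\psi_j(V_j))_j$. We have $\psi_j-\id=O_P(l^{-1/3})$ on $\cW$, and $f(\psi(V))=0$ if $V\notin\cW^d$, on $\Omega_0$. By Taylor's formula and \eqref{Eq:b},
$$ \E f(\psi(V))=m(b,\vartheta)+\sum_j\E\big[\partial_jf(V)\,(\psi_j(V_j)-\kappa V_j-z_j)\big]+O_P(l^{-2/3}). $$
The measure $\E[\partial_jf(V);V_j\in ds]$ has a smooth density with support in $[-M_0,M_0]$. To see this, split according to the factor $i$ which attains $V_j$, and use $s=V_j$ and $T_{i'}-s$, $i'\ne i$, as variables of integration. Then $s$ enters only through a translation of the arguments of $\partial_jf$ and of the Gumbel densities. By Proposition~\ref{Prop:margins}~a), the sum over $j$ is $O_P(1/l)$.

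Let $\bar f_n$ be the average of the observable quantities $f(\psi(V^u))$ over the remaining $n-2l$ observations. Since $f(\psi(V))-f(V)$ tends to zero uniformly, in probability,
$$ \bar f_n=m(b,\vartheta)+\frac1n\sum_{u=1}^n\big(f(V^u)-\E f(V)\big)+o_P(n^{-1/2}). $$
We can now proceed as in a parametric model. Put
$$ \dot m_b=\partial_\vartheta m(b,\vartheta_0),\qquad\Sigma_b=\operatorname{Cov}f(V(b,\vartheta_0))+N^{-1}\mathrm{Id},\qquad\Gamma_b=(\dot m_b^\top\Sigma_b^{-1}\dot m_b)^{-1}\dot m_b^\top\Sigma_b^{-1}, $$
with $\Gamma_b=0$ if the inverse does not exist. We have $\dot m_\alpha=\E f\dot\ell^\top$. So for $x\in\R^{k+1}$,
\begin{equation}\label{Eq:GMM}
x^\top\dot m_\alpha^\top\Sigma_\alpha^{-1}\dot m_\alpha x=x^\top\cI x-\min_{y\in\R^N}\Big\{\E\big(x^\top\dot\ell-y^\top(f-\E f)\big)^2+\frac{|y|^2}N\Big\}\longrightarrow x^\top\cI x
\end{equation}
as $N\to\infty$, by density. In particular $\dot m_\alpha$ has full column rank for $N\ge N(A)$.

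For such $N$ let $\hat\vartheta=(\hat\omega,\hat\kappa)=\vartheta_0+\Gamma_b(\bar f_n-m(b,\vartheta_0))$. We have $\Gamma_b\dot m_b=\mathrm{Id}$ and $m(b,\vartheta)-m(b,\vartheta_0)=\dot m_b(\vartheta-\vartheta_0)+O_P(l^{-2/3})$. Hence
$$ \hat\vartheta-\vartheta=\frac1n\sum_{u=1}^n\Upsilon_N(V^u)+o_P(n^{-1/2}),\qquad\Upsilon_N=\Gamma_\alpha(f-\E f). $$
Let $\hat A^N_n$ arise from the matrix with entries $\exp((b_{ij}+\hat\omega_i)/\hat\kappa)$, $j\in J_i$, by normalizing the columns. By \eqref{Eq:b},
$$ \hat A^N_n=A\big((\hat\omega-\omega)/\kappa,\ \hat\kappa/\kappa\big)+O_P(1/l)=A+\frac1n\sum_{u=1}^n\dot A\,\Upsilon_N(V^u)+o_P(n^{-1/2}). $$
Furthermore $\E\,\Upsilon_N\dot\ell^\top=\mathrm{Id}$ and $\operatorname{Cov}\Upsilon_N\le(\dot m_\alpha^\top\Sigma_\alpha^{-1}\dot m_\alpha)^{-1}$. So by \eqref{Eq:GMM},
$$ \E|\Upsilon_N-\cI^{-1}\dot\ell|^2=\operatorname{tr}(\operatorname{Cov}\Upsilon_N-\cI^{-1})\to0,\qquad N\to\infty. $$

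It remains to let $N$ grow with $n$. Let $p_{n,N}(A)$ be the probability that the last remainder in the expansion of $\hat A^N_n$ exceeds $n^{-1/2}/N$ in norm, and put $p_{n,N}(A)=0$ if $N<N(A)$. It does not depend on the margins, and for each $N$ it tends to zero for almost every $A$. By Egorov's theorem there are $n_1<n_2<\cdots$ such that $\sup_{n\ge n_N}p_{n,N}(A)\le1/N$ outside a set of measure $2^{-N}$. By the Borel--Cantelli lemma, almost every $A$ lies in only finitely many of these sets. So $\hat A^*_n=\hat A^N_n$ for $n_N\le n<n_{N+1}$ has the stated expansion.
\end{proof}

\begin{remark}
The estimators $\hat A^N_n$ are explicit, and at every Diophantine $A$ their limiting covariances tend to the bound as $N\to\infty$. The proof gives no explicit rule for choosing $N$ as a function of $n$. We make no claim about efficiency at the exceptional matrices or in the tail model. The upper bounds of Theorem~\ref{Th:main} need no arithmetic condition.
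\end{remark}

\section{Examples}\label{Sec:examples}

\subsection{Two factors}

Let $k=2$ and $d\ge3$, with rows $(a_j)_{j\le d}$ and $(1-a_j)_{j\le d}$, where $0<a_j<1$ and $a_1<a_d$. We can take $\beta_q=\mathrm{logit}\,a_{q+1}-\mathrm{logit}\,a_1$, so that
$$ \theta_q=\frac{\mathrm{logit}\,a_{q+1}-\mathrm{logit}\,a_1}{\mathrm{logit}\,a_d-\mathrm{logit}\,a_1},\qquad q=1,\ldots,d-2. $$
In the exact model each $a_j$ has minimax rate $n^{-1/2}$, but the vector of all logits can be estimated up to a common affine map at rate $n^{-3/2}$. The model simulated in \cite{EKS12} has $(a_j)=(0.2,0.5,0.7,0.9)$ and $\theta\approx(0.387,0.623)$.

\subsection{Sparse factors}

The largest design in \cite{JW20} has $d=10$ and $k=6$, with supports of sizes $10,2,2,2,4,10$. Given these supports it has $20$ free parameters, and $r=15$. So $14$ parameters can be estimated at the fast rate, and the error of the efficient estimator is asymptotically confined to $6$ dimensions.

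\subsection{Directed acyclic graphs}

In a recursive max-linear model on a directed acyclic graph, factors and variables are both indexed by the nodes. If $m$ lies on a directed path from $i$ to $j$, then $a_{ij}a_{mm}\ge a_{im}a_{mj}$. Equality holds exactly when a path of maximal weight from $i$ to $j$ passes through $m$, and these equalities decide which edges belong to the minimal graph, see \cite{GK18}. Each of them says that a logarithmic cross-ratio vanishes. Given the supports, the minimal graph is therefore a function of the shape. For a connected graph with $r\ge2$ and $\beta\neq0$, Theorem~\ref{Th:main} shows that the ranks can detect an edge as soon as its logarithmic weight exceeds that of all competing paths by an amount of larger order than $n^{-3/2}$ in the exact model, or than $n^{-3\rho/(2\rho+3)}$ in the tail model.

\end{document}
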